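# Local Convergence of Sequential Convex Programming at Nonisolated and Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Summary.** We study full-step sequential convex programming (SCP) near a stationary point that has a bounded multiplier set and is the only solution of its own convex subproblem. Neither strong regularity nor a contraction condition is assumed. Under the Kurdyka–Łojasiewicz (KL) inequality, which holds for all semialgebraic problems, two conditions on the decrease predicted by the subproblems imply local convergence. If the multiplier is unique, they are also necessary for convergence that tolerates small relative errors, and adding a third condition characterizes linear convergence in the same sense. Under the KL inequality and a one-sided curvature bound, SCP converges locally if and only if the point is a local minimizer, even when the multipliers are not unique. Three examples show the scope and the limits of these results.

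## 1 Introduction and Problem Statement

We are concerned with the problem

$$\min_x\ c^Tx\quad\text{s.t.}\quad g(x)=0,\ \ x\in\Omega, \tag{P}$$

in which $g:\mathbf R^n\to\mathbf R^m$ is twice continuously differentiable and $\Omega\subseteq\mathbf R^n$ is closed and convex. Full-step SCP linearizes $g$ at the current point, keeps $\Omega$, and moves to a solution of the resulting convex problem. It uses no proximal term, trust region or line search.

Tran Dinh and Diehl [16] proved local linear convergence when the subproblem is strongly regular with constant $\gamma$ and the Hessian of the Lagrangian has norm less than $1/\gamma$. Their analysis was extended to parametric problems and inexact Jacobians in [17]. For Newton-type methods, Bonnans [8] showed that strong regularity can be weakened, but his conditions still make the solution isolated.

The sharpest result for SCP that we know is that of Messerer, Baumgärtner and Diehl [14]; see also Frey *et al.* [11]. It assumes smooth constraints, linearly independent active gradients, strict complementarity, and a positive definite reduced Hessian $\hat B$ of the subproblem. The asymptotic rate is then the least $\alpha$ with $-\alpha\hat B\preceq\hat E\preceq\alpha\hat B$, where $\hat E$ is the neglected part of the reduced Hessian. The case $\alpha=1$ is left undecided, and $\alpha<1$ is impossible at a minimizer that is nonisolated or lacks quadratic growth.

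Such minimizers have been treated by the KL inequality for methods that enforce descent by majorization or line search [7, 18]. There are also results for the full-step conditional gradient method, in which only the objective is linearized, over strongly convex sets [5] and for strongly concave objectives [2]. In full-step SCP the iterates are infeasible and nothing enforces descent.

**1.1. Contribution.** We assume throughout that the multiplier set at the stationary point $x^*$ is bounded and that $x^*$ is the only solution of its own subproblem. Convergence is called *robust* if it persists under small relative errors in the subproblems.

- Theorem 1 is the main result. For a unique multiplier, it gives necessary and sufficient conditions for robust convergence under the KL inequality, and for robust linear convergence without that assumption. The sufficiency statements also hold for nonunique multipliers.
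- For a unique multiplier and under the KL inequality, Theorem 1 also shows that if there are no approximate two-cycles near $x^*$, then every sequence that stays near $x^*$ converges. This is a local analogue, in any dimension, of Coppel's theorem on interval maps [9]. It is false for nonunique multipliers (Example 3).
- Theorem 2 shows that, under the KL inequality and a one-sided curvature bound, local convergence is equivalent to local minimality. In the setting of [16], the bound holds if the largest eigenvalue of the Hessian is less than $1/\gamma$ (Corollary 1).

The hypotheses of [16] imply our conditions for linear convergence. Our linear estimates are R-linear, and we do not compute the best factor.

The main step is to show that the sum of an exact penalty function and the optimal value of the subproblem decreases along the iterates. Related symmetric functions of two successive iterates were used by Marcus and Westervelt [13] for neural networks and by Litman [12] for gradient descent. The value function of the subproblem is central in [7]. The passage from descent to convergence follows [3, 4], with a device of Drusvyatskiy, Ioffe and Lewis [10]. The equivalence of stability and minimality is known for analytic gradient flows [1].

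**1.2. Problem Statement.** Norms are Euclidean, $B(x,r)$ is a closed ball, $\nabla g(x)$ is the transposed Jacobian, $N_\Omega$ is the normal cone, and $\mathcal F$ is the feasible set of (P). A point $x\in\mathcal F$ is *stationary* with multiplier $\lambda$ if

$$0\in c+\nabla g(x)\lambda+N_\Omega(x). \tag{1}$$

The residual of (1) is $R(x):=\inf_\lambda\operatorname{dist}(0,c+\nabla g(x)\lambda+N_\Omega(x))$. We fix a stationary point $x^*$, denote its multiplier set by $\Lambda$, and put

$$A:=\nabla g(x^*)^T,\qquad E_\lambda:=\sum_{i=1}^m\lambda_i\nabla^2g_i(x^*),\qquad E(d):=\sup_{\lambda\in\Lambda}d^TE_\lambda d. \tag{2}$$

Besides the existence of $z^*=(x^*,\lambda^*)$ with $\lambda^*\in\Lambda$, the hypotheses of [16] are the following.

**(A2)** For small $\delta=(\delta_1,\delta_2)$, the system

$$\delta_1\in c+A^T\lambda+N_\Omega(x),\qquad \delta_2=A(x-x^*) \tag{3}$$

has exactly one solution $z(\delta)=(x(\delta),\lambda(\delta))$ in a fixed neighborhood of $z^*$, and $z(\cdot)$ is $\gamma$-Lipschitz.

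**(A3)** $\gamma\|E_{\lambda^*}\|<1$.

Under these hypotheses, [16, Theorem 1] gives $\|z^{k+1}-z^*\|\le\alpha\|z^k-z^*\|$, with a fixed $\alpha<1$, for primal-dual iterates near $z^*$.

**1.3. Sequential Convex Programming Framework.** Let $G(x,y):=g(x)+\nabla g(x)^T(y-x)$. The subproblem at $x$ is

$$v(x):=\inf_y\,\{c^Ty\ :\ G(x,y)=0,\ y\in\Omega\}. \tag{$\mathrm P_{\rm cvx}(x)$}$$

For $\varepsilon\ge0$, $x,y\in\Omega$ and finite $v(x)$, we call $x\to y$ an *$\varepsilon$-step* if

$$\max\{\|G(x,y)\|,\ c^Ty-v(x)\}\le\varepsilon\min\{1,\|y-x\|^2\}. \tag{4}$$

The algorithm with tolerance $\varepsilon$ is:

1. Take $x^0\in\Omega$.
2. For $k=0,1,\dots$, take any $\varepsilon$-step $x^k\to x^{k+1}$.

A finite or infinite run is an *$\varepsilon$-sequence*. The case $\varepsilon=0$ is the exact algorithm of [16], and its runs are $\varepsilon$-sequences for every $\varepsilon$. An *$\varepsilon$-two-cycle* is a pair $x\ne y$ such that $x\to y$ and $y\to x$ are both $\varepsilon$-steps.

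**Definition 1.** SCP *converges locally at $x^*$ with tolerance $\varepsilon$* if, for each $r>0$, all $\varepsilon$-sequences that start close enough to $x^*$ stay in $B(x^*,r)$, and the infinite ones converge to stationary points $x^\infty$ with $c^Tx^\infty=c^Tx^*$. The convergence is *linear* if there are $C$ and $q\in(0,1)$, independent of the sequence, with

$$\|x^k-x^\infty\|\le Cq^k\|x^1-x^0\|. \tag{5}$$

Either property is *robust* if it holds for some $\varepsilon>0$. The point $x^*$ is *unstable* if, for some $r>0$, there are feasible points arbitrarily close to $x^*$ from which no infinite exact sequence stays in $B(x^*,r)$.

## 2 Local convergence of SCP methods

The first two assumptions below are in force throughout this section. The third is used only where stated.

**(H1)** The set $\Lambda$ is nonempty and bounded.

**(H2)** The point $x^*$ is the only solution of $\mathrm P_{\rm cvx}(x^*)$.

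**(KL)** There is a continuous concave function $\psi:[0,s_0)\to\mathbf R_+$ with $\psi(0)=0$, of class $C^1$ with $\psi'>0$ on $(0,s_0)$, such that

$$\psi'(|c^T(x-x^*)|)\,R(x)\ge1$$

for all $x\in\mathcal F$ near $x^*$ with $c^Tx\ne c^Tx^*$. We say that (KL) has *exponent* $\theta\in[1/2,1)$ if $\psi(s)$ is a multiple of $s^{1-\theta}$.

*Remark 1.* i) Assumption (H1) is a dual form of Robinson's constraint qualification. Without (H2), the exact algorithm could leave $x^*$ even when started there. Assumption (A2) implies (H2) and $\Lambda=\{\lambda^*\}$. Indeed, the primal-dual solutions of $\mathrm P_{\rm cvx}(x^*)$ form the product of its solution set with $\Lambda$, and $z^*$ is isolated in this convex set.

ii) Let $F$ be lower semicontinuous and definable in an o-minimal structure. By [6, Theorem 11 and Corollary 12 in the arXiv version], on each bounded set the Fréchet subgradients $u$ of $F$ satisfy $\psi'(|F(x)|)\|u\|\ge1$ whenever $|F(x)|$ is small and nonzero. Here $\psi$ is definable, and it is a power function if $F$ is globally subanalytic. As $\psi'$ is monotone near zero, $\psi$ is concave there or can be replaced by a linear function.

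Take $F(x)=c^T(x-x^*)$ on $\mathcal F\cap B(x^*,1)$ and $F=+\infty$ elsewhere. At feasible $x$ near $x^*$, each element of the right side of (1) is a Fréchet subgradient of $F$. Hence (KL) holds for definable data. It holds with an exponent if $\Omega$ is semialgebraic and $g$ is semialgebraic or analytic.

For $x\in\mathcal F$, the decrease predicted by the subproblem is

$$\Delta(x):=c^Tx-v(x)\ge0 .$$

Our criteria are the following inequalities, each required for all $x,y\in\mathcal F$ near $x^*$.

**(C1)** $\Delta(x)\le 2\,c^T(x-x^*)$.

**(C2)** $\Delta(x)+\Delta(y)\ge E(y-x)+\mu\|y-x\|^2$, for some fixed $\mu>0$.

**(C3)** $c^T(x-x^*)\le K\Delta(x)$, for some fixed $K>0$.

Condition (C1) implies that $x^*$ is a local minimizer. For orientation, minimize $\frac12w^2+\frac\rho2w^2$ by linearizing the second term. The step is $w\mapsto-\rho w$ and $\Delta=\frac12(1+\rho)^2w^2$. Here (C1) means $|\rho|\le1$, and (C2) means $\rho\ne1$.

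In the lemmas and proofs we translate $x^*$ to $0$ and write $B_r=B(0,r)$. "Near $0$" refers to a neighborhood that may depend on the constants already fixed. The symbol $o(\cdot)$ refers to all points involved tending to $0$, and $C$ is a constant that may change from line to line. For $\eta\in(0,1]$ put

$$\sigma(b):=\max_{\lambda\in\Lambda}\lambda^Tb,\qquad \sigma_\eta(b):=\sigma(b)+\eta\|b\| .$$

For $b\ne0$, the subgradients of $\sigma_\eta$ at $b$ are the vectors $\lambda+\eta\xi$ with $\xi=b/\|b\|$ and $\lambda\in\partial\sigma(\xi)$.

For each $\eta$ there is $\tau>0$ such that

$$\operatorname{dist}\big(0,\ s(c+\nabla g(x)\lambda)+\eta\nabla g(x)\xi+N_\Omega(y)\big)>\tau \tag{6}$$

whenever $x\in B_\tau$, $y\in\Omega\cap B_\tau$, $s\in[0,1]$, $\|\xi\|=1$ and $\lambda\in\partial\sigma(\xi)$. Otherwise, compactness gives such $s,\xi,\lambda$ with $0\in s(c+A^T\lambda)+\eta A^T\xi+N_\Omega(0)$. Adding $1-s$ times (1) at $0$ gives $\lambda+\eta\xi\in\Lambda$. This is impossible, because $(\lambda+\eta\xi)^T\xi>\sigma(\xi)$.

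The first two lemmas are exact penalty statements of a standard kind. We prove them in the form needed here.

**Lemma 1.** *Fix $\eta\in(0,1]$.*

*(i) For $x$ near $0$, the problem $\mathrm P_{\rm cvx}(x)$ has a solution and a multiplier within distance $\eta$ of $\Lambda$, and*

$$v(x)\le c^Ty+\sigma_\eta(G(x,y))\quad\text{for all }y\in\Omega. \tag{7}$$

*(ii) For each $r>0$ there is $\varepsilon>0$ such that all $\varepsilon$-steps from $B_\varepsilon$ end in $B_r$.*

*(iii) $|v(x)-v(x')|=o(\|x-x'\|)$. In particular, $v$ is Lipschitz near $0$.*

*Proof.* Let $p_x(y)$ be the right side of (7), which is convex in $y$. By (1), $p_0(y)\ge\eta\|Ay\|$ on $\Omega$. Together with (H2), this gives $p_0>0$ on $\Omega\setminus\{0\}$.

Given $r\in(0,\tau]$, choose $\beta>0$ with $p_0\ge3\beta$ on $\{y\in\Omega:\|y\|=r\}$. For $x$ near $0$ we have $p_x\ge2\beta$ on this set and $p_x(0)<\beta$. By convexity, $p_x(y)\ge2\beta$ for all $y\in\Omega$ with $\|y\|\ge r$.

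Thus $p_x$ has a minimizer $y$ over $\Omega$, it lies in $B_r$, and

$$0\in c+\nabla g(x)\,\partial\sigma_\eta(G(x,y))+N_\Omega(y).$$

By (6) with $s=1$, we must have $G(x,y)=0$. This proves (i).

Any $\varepsilon$-step $x\to y'$ satisfies $p_x(y')\le v(x)+C\varepsilon<\beta+C\varepsilon$. For small $\varepsilon$ this is less than $2\beta$, which proves (ii).

Finally, let $y'$ solve $\mathrm P_{\rm cvx}(x')$. Then (7) gives $v(x)-v(x')\le C\|G(x,y')-G(x',y')\|$. The derivative of $G(\cdot,y')$ at a point $u$ is $O(\|y'-u\|)$, and $y'\to0$ by (ii). Exchanging $x$ and $x'$ completes the proof of (iii). □

**Lemma 2.** *Fix $\eta\in(0,1]$. For $x\in\Omega$ near $0$ and small $b\in\mathbf R^m$, there is $\hat x\in\Omega$ with*

$$g(\hat x)=b,\qquad\|\hat x-x\|\le\frac\eta\tau\|g(x)-b\|,\qquad c^T\hat x\le c^Tx+\sigma_\eta(g(x)-b). \tag{8}$$

*Proof.* Put $\ell(y)=c^Ty+\sigma(g(y)-b)$, and let $\hat x$ minimize

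$$\max\{\ell(y)-\ell(x),0\}+\eta\|g(y)-b\|+\tau\|y-x\|$$

over $y\in\Omega\cap B_\tau$. Comparison with $y=x$ gives the distance bound and $\ell(\hat x)\le\ell(x)+\eta\|g(x)-b\|$. In particular, $\hat x$ is interior to $B_\tau$.

If $g(\hat x)\neq b$, the sum and chain rules for Lipschitz functions show that a set of the form in (6), with both points equal to $\hat x$, contains a vector of norm at most $\tau$. This contradicts (6). Hence $g(\hat x)=b$ and $\ell(\hat x)=c^T\hat x$. □

Define $Q(d)\in\mathbf R^m$ by $Q(d)_i=\frac12d^T\nabla^2g_i(0)d$. Then $\sigma(Q(d))=\frac12E(d)$ and

$$g(y)=G(x,y)+Q(y-x)+o(\|y-x\|^2). \tag{9}$$

For fixed $\eta$, let $f(x):=c^Tx+\sigma_\eta(g(x))$. By (4), (7) and (9), there is $C_0>0$, *independent of $\eta,\varepsilon\le1$*, such that for $x,y\in\Omega$ near $0$,

$$v(x)\le f(y)+C_0\|y-x\|^2, \tag{10}$$

$$f(y)\le v(x)+\tfrac12E(y-x)+C_0(\varepsilon+\eta)\|y-x\|^2\quad\text{if }x\to y\text{ is an }\varepsilon\text{-step}. \tag{11}$$

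Our Lyapunov functions are $V:=f+\omega v$, with $\omega\in\{0,1\}$. Lemma 2, applied with $\eta/2$ and $b=0$, and Lemma 1(iii) give $V(x)\ge V(\hat x)+\frac\eta2\|g(x)\|-o(\|g(x)\|)$. Therefore

$$V\ge0\text{ on }\mathcal F\text{ near }0\quad\Longrightarrow\quad V\ge0\text{ on }\Omega\text{ near }0. \tag{12}$$

**Lemma 3.** *Assume (KL). Suppose that for some $\omega\in\{0,1\}$, $\eta,\varepsilon_0\in(0,1]$ and $a>0$, all $\varepsilon_0$-steps $x\to y$ between points near $0$ satisfy*

$$V(x)-V(y)\ge a\|y-x\|^2. \tag{13}$$

*(i) For small $\varepsilon>0$, every infinite $\varepsilon$-sequence in $B_\varepsilon$ has finite length and converges to a stationary point with objective value $0$.*

*(ii) If $V\ge0$ on $\mathcal F$ near $0$, then SCP converges robustly. If (KL) has exponent $1/2$, the robust convergence is linear. If it has exponent $\theta>1/2$, then*

$$\|x^k-x^\infty\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big). \tag{14}$$

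*(iii) If the sign condition in (ii) fails, then $0$ is unstable.*

*Proof.* We first transfer (KL) to the infeasible iterates. Fix $r_0\le\tau$ such that (10) holds on $B_{r_0}$. Let $x\to y$ be an $\varepsilon_0$-step of length $l$ between points near $0$, and let $\tilde x$ minimize $f+2C_0\|\cdot-x\|^2$ over $\Omega\cap B_{r_0}$. By (10) and (11),

$$v(x)+C_0\|\tilde x-x\|^2\le f(\tilde x)+2C_0\|\tilde x-x\|^2\le f(y)+2C_0l^2\le v(x)+Cl^2 .$$

Thus $\|\tilde x-x\|\le Cl$, the point $\tilde x$ is interior to $B_{r_0}$, and

$$-4C_0(\tilde x-x)\in c+\nabla g(\tilde x)\,\partial\sigma_\eta(g(\tilde x))+N_\Omega(\tilde x).$$

By (6), $\tilde x$ is feasible. Moreover, (10) and (11) give $v(y)\le f(y)\le v(x)+Cl^2$ and $v(x)\le c^T\tilde x+Cl^2$. Hence

$$R(\tilde x)\le Cl,\qquad V(y)\le(1+\omega)c^T\tilde x+Cl^2. \tag{15}$$

If $V(y)>0$, then either $Cl^2\ge V(y)/2$ or $c^T\tilde x\ge V(y)/4$. In the second case, (KL) and concavity give $Cl\,\psi'(V(y)/4)\ge1$. Therefore the concave function $\chi(s):=C'(\psi(s/4)+\sqrt s)$, with $C'$ large enough, satisfies

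$$\chi'(V(y))\,\|y-x\|\ge1\quad\text{whenever }V(y)>0. \tag{16}$$

Now let $x^0,\dots,x^{N+1}$ be an $\varepsilon_0$-sequence near $0$ along which $V_k:=V(x^k)\ge0$. Put $l_k=\|x^{k+1}-x^k\|$. By (13), (16) and concavity,

$$a\,l_k^2\le l_{k-1}\big(\chi(V_k)-\chi(V_{k+1})\big),\qquad 1\le k\le N.$$

This also holds when $V_k=0$, since then $l_k=0$. It follows that $2l_k\le l_{k-1}+(\chi(V_k)-\chi(V_{k+1}))/a$. Summing and using $a\,l_j^2\le V_j$, we obtain

$$\sum_{k=j}^Nl_k\le\Psi(V_j),\qquad\Psi(s):=2\sqrt{s/a}+\chi(s)/a. \tag{17}$$

(i) Along an infinite $\varepsilon$-sequence in a small ball, $V_k$ is bounded and nonincreasing, so $l_k\to0$. By (4), every cluster point $\bar x$ is feasible and satisfies $c^T\bar x=v(\bar x)$. It therefore solves its own subproblem, which has a multiplier by Lemma 1(i). So $\bar x$ is stationary, and (KL) forces $c^T\bar x=0$. Thus $V_k\downarrow0$, and (17) gives finite length.

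(iii) By the preceding argument, no infinite exact sequence with $V(x^0)<0$ stays in that ball.

(ii) By (12), there is a ball $B_r$ such that $V\ge0$ on $\Omega\cap B_r$ and the above estimates hold there. Choose $\varepsilon\le\min\{r,\varepsilon_0\}$ as in (i) and Lemma 1(ii). Let $r'\le\varepsilon$, and take $x^0$ so close to $0$ that $\|x^0\|+\Psi(V_0)\le r'$.

If $x^0,\dots,x^N\in B_{r'}$, then $x^{N+1}\in B_r$, and (17) gives $x^{N+1}\in B_{r'}$. By induction and (i), SCP converges robustly. Also $\|x^k-x^\infty\|\le\Psi(V_k)$.

If (KL) has exponent $\theta$, then $\Psi(s)\le Cs^{1-\theta}$ for small $s$. Moreover, (16) and (13) give

$$V_{k+1}^{2\theta}\le Cl_k^2\le (C/a)(V_k-V_{k+1}).$$

For $\theta=1/2$, the values $V_k$ decrease geometrically and $V_1\le Cl_0^2$. This yields (5).

For $\theta>1/2$ we may assume that all $V_k$ are positive, since otherwise the sequence is eventually constant. If $V_{k+1}\ge V_k/2$, then

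$$V_{k+1}^{1-2\theta}-V_k^{1-2\theta}\ge(2\theta-1)V_k^{-2\theta}(V_k-V_{k+1})\ge(2\theta-1)4^{-\theta}a/C .$$

Otherwise the left side is at least $(2^{2\theta-1}-1)V_0^{1-2\theta}$. Hence $V_k=O(k^{-1/(2\theta-1)})$, and (14) follows. □

We can now state the main theorem.

**Theorem 1.** *[Convergence Criterion] Assume (H1) and (H2).*

*(a) Suppose that (C2) and (KL) hold. For small $\varepsilon>0$, every infinite $\varepsilon$-sequence in $B(x^*,\varepsilon)$ has finite length and converges to a stationary point. If (C1) fails, $x^*$ is unstable. If (C1) holds, SCP converges robustly at $x^*$; the convergence is linear for exponent $1/2$ and satisfies (14) for exponent $\theta>1/2$.*

*(b) Conditions (C1)–(C3) imply (KL) with exponent $1/2$, and hence robust linear convergence.*

*(c) Suppose that $\Lambda=\{\lambda^*\}$. Then:*

- *(C2) holds if and only if, for some $\varepsilon>0$, there is no $\varepsilon$-two-cycle in $B(x^*,\varepsilon)$;*
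- *under (KL), SCP converges robustly if and only if (C1) and (C2) hold;*
- *SCP has robust linear convergence if and only if (C1)–(C3) hold.*

*Proof.* (a) Choose $\eta,\varepsilon_0\in(0,1]$ with $2C_0(\varepsilon_0+\eta)\le\mu/2$. Let $x,y\in\Omega$ be near $0$ and put $d=y-x$. Lemma 2, with $\eta/2$ and $b=0$, gives feasible points $\hat x,\hat y$. By Lemma 1(iii),

$$\Delta(\hat x)\le f(x)-v(x)-\tfrac\eta2\|g(x)\|+o(\|g(x)\|),$$

and likewise for $y$. Replacing $\hat y-\hat x$ by $d$ changes the right side of (C2) by $o(\|g(x)\|+\|g(y)\|)$. Thus (C2) extends to infeasible points in the form

$$f(x)-v(x)+f(y)-v(y)\ge E(d)+\mu\|d\|^2. \tag{18}$$

If $x\to y$ is an $\varepsilon_0$-step, then (11) gives $2f(y)-2v(x)\le E(d)+\frac\mu2\|d\|^2$. Subtracting this from (18), we get

$$[f(x)+v(x)]-[f(y)+v(y)]\ge\tfrac\mu2\|d\|^2 .$$

This is (13) with $\omega=1$ and $a=\mu/2$. Its derivation did not use (KL). On $\mathcal F$ we have $V(x)=2c^Tx-\Delta(x)$, so the sign condition of Lemma 3 is (C1). Lemma 3 now proves (a).

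(b) Let $x\in\mathcal F$ be near $0$ and let $y$ solve $\mathrm P_{\rm cvx}(x)$. By (C1) and (12), $V(y)\ge0$. Hence (13) gives $a\|y-x\|^2\le V(x)\le2c^Tx$.

Since $\nabla g(x)^T(y-x)=0$, every $u\in c+\nabla g(x)\lambda+N_\Omega(x)$ satisfies $c^T(y-x)\ge u^T(y-x)$. Thus $\Delta(x)\le R(x)\|y-x\|$, and (C3) gives

$$0\le c^Tx\le KR(x)\sqrt{2c^Tx/a}.$$

This is (KL) with exponent $1/2$.

(c) If (C2) holds, then (13) excludes $\varepsilon_0$-two-cycles near $0$.

Suppose that (C2) fails. Then there is a sequence of feasible pairs $x\ne y$ tending to $0$ along which, with $d=y-x$,

$$\Delta(x)+\Delta(y)\le E(d)+o(\|d\|^2).$$

Put

$$\alpha:=c^Ty-\tfrac12E(d)-v(x),\qquad\alpha':=c^Tx-\tfrac12E(d)-v(y).$$

By (9), both $G(x,y)$ and $G(y,x)$ equal $-Q(d)+o(\|d\|^2)$. The function $\sigma$ is now linear, so $\sigma(-Q(d))=-\frac12E(d)$. Since (7) is available for every $\eta$, we get $\alpha,\alpha'\ge-o(\|d\|^2)$. But $\alpha+\alpha'=\Delta(x)+\Delta(y)-E(d)$. Hence both $\alpha$ and $\alpha'$ are $o(\|d\|^2)$.

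Given $\varepsilon>0$, fix $\eta$ with $\eta\|Q(\cdot)\|\le\frac\varepsilon2\|\cdot\|^2$. Apply Lemma 2 to $x$ and to $y$ with $b=Q(d)$. The resulting points $\hat x,\hat y$ are within $O(\|d\|^2)$ of $x,y$, and $g(\hat x)=g(\hat y)=Q(d)$. By (9), both $G(\hat x,\hat y)$ and $G(\hat y,\hat x)$ are $o(\|d\|^2)$. By (8) and Lemma 1(iii),

$$c^T\hat y-v(\hat x)\le\alpha+\eta\|Q(d)\|+o(\|d\|^2)\le\big(\tfrac\varepsilon2+o(1)\big)\|d\|^2 .$$

The same bound holds for $c^T\hat x-v(\hat y)$. Since $\|\hat y-\hat x\|/\|d\|\to1$, these pairs are eventually $\varepsilon$-two-cycles, and they tend to $0$. This proves the first equivalence.

In the other two equivalences, sufficiency follows from (a) and (b). Conversely, robust convergence excludes two-cycles near $0$, so (C2) and (13) hold. An exact sequence from a feasible point $x$ near $0$ stays near $0$ and converges to a stationary point $x^\infty$ with $v(x^\infty)=c^Tx^\infty=0$. Hence $V(x)\ge V(x^\infty)=0$, which is (C1).

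Finally, suppose that (5) holds with tolerance $\varepsilon>0$. Let $x\in\mathcal F$ be near $0$ and let $y$ solve $\mathrm P_{\rm cvx}(x)$. Choose $t\in[0,1]$ with

$$(1-t)\Delta(x)=\varepsilon t^2\|y-x\|^2 .$$

Then $x\to x^1:=x+t(y-x)$ is an $\varepsilon$-step, and $\|x^1-x\|^2\le\Delta(x)/\varepsilon$. Continue with exact steps. By (5), $\|x^\infty-x\|^2\le C\Delta(x)$. Since $f(x^\infty)=0$, inequality (10) gives $v(x)\le C\Delta(x)$. Thus $c^Tx=\Delta(x)+v(x)\le(1+C)\Delta(x)$, which is (C3). □

The next condition can be checked without knowing $v$. It compares the curvature of $\Omega$ with the positive part of $E$.

**(B)** There is $\mu>0$ such that

$$u^T(y-x)+\mu^{-1}\|A(y-x)\|^2\ge\tfrac12\max\{E(y-x),0\}+\mu\|y-x\|^2$$

for all $x,y\in\Omega$ near $x^*$ and all $u\in N_\Omega(y)$ near the set $-c-A^T\Lambda$.

Taking $y=x^*$ and using the convexity of the solution set of $\mathrm P_{\rm cvx}(x^*)$, we see that (B) implies (H2).

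**Theorem 2.** *[One-Sided Curvature Bound] Assume (H1), (B) and (KL). If $x^*$ is a local minimizer of (P), then SCP converges robustly at $x^*$, with finite length and with the rates of Theorem 1(a). Otherwise $x^*$ is unstable.*

*Proof.* Let $\eta$ be small and let $x\in\Omega$ be near $0$. By Lemma 1, $\mathrm P_{\rm cvx}(x)$ has a solution $w$ near $0$ and a multiplier $\lambda$ within $\eta/2$ of $\Lambda$. So (B) applies to $u=-c-\nabla g(x)\lambda\in N_\Omega(w)$. For $y\in\Omega$ near $0$,

$$u^T(w-y)=c^Ty+\lambda^TG(x,y)-v(x).$$

Also $A(w-y)=-G(x,y)+o(\|w-y\|)$, and therefore

$$\mu^{-1}\|A(w-y)\|^2\le\tfrac\eta2\|G(x,y)\|+\tfrac\mu2\|w-y\|^2 .$$

Inserting these relations in (B), we obtain

$$c^Ty+\sigma_\eta(G(x,y))-v(x)\ge\tfrac12\max\{E(w-y),0\}+\tfrac\mu2\|w-y\|^2. \tag{19}$$

If $x\to y$ is an $\varepsilon$-step and $d=y-x$, then (19) gives $\|w-y\|\le C_1\sqrt\varepsilon\|d\|$. Using (19) again, with $x$ in place of $y$, we get

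$$f(x)-v(x)\ge\tfrac12E(w-x)+\tfrac\mu2\|w-x\|^2\ge\tfrac12E(d)+\big(\tfrac\mu2-C_2\sqrt\varepsilon\big)\|d\|^2 .$$

The constants $C_1,C_2$ are independent of $\eta,\varepsilon\le1$. With (11), this gives $f(x)-f(y)\ge\frac\mu4\|d\|^2$ for small $\eta$ and $\varepsilon$. Now apply Lemma 3 with $\omega=0$. Its sign condition is then local minimality. □

*Remark 2.* Let $\Omega=\{x:h_j(x)\le0,\ j=1,\dots,p\}$, with convex $C^2$ functions $h_j$ and a Slater point, and assume (H1). Then (B) holds provided that

$$\sum_j\nu_j\,d^T\nabla^2h_j(x^*)d>\max\{E(d),0\} \tag{20}$$

for every full multiplier $(\lambda,\nu)$ at $x^*$ and every $d\ne0$ with $Ad=0$ and $\nu_j\nabla h_j(x^*)^Td=0$ for all $j$.

To see this, suppose that (B) fails with $\mu=1/i$ at $x_i,y_i\to x^*$ and normals $u_i=\sum_j\nu_{ij}\nabla h_j(y_i)$ approaching $-c-A^T\Lambda$. Put $d_i=y_i-x_i$. The Slater condition bounds the $\nu_{ij}\ge0$, so we may assume that $\nu_{ij}\to\nu_j$ and $d_i/\|d_i\|\to d$. If $\nu_{ij}>0$, then $h_j(y_i)=0\ge h_j(x_i)$. Hence $\nabla h_j(y_i)^Td_i$ is nonnegative and at least $\frac12d_i^T\nabla^2h_j(x^*)d_i-o(\|d_i\|^2)$. Dividing the violated inequality by $\|d_i\|$ gives $\nu_j\nabla h_j(x^*)^Td=0$. Dividing it by $\|d_i\|^2$ gives $Ad=0$ and contradicts (20).

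In the setting of [14], where $\hat B\succ0$, condition (20) reads $\hat E\prec\hat B$. Thus, under (KL), the other half $-\hat B\prec\hat E$ of their condition can be replaced by local minimality, at the price of a possibly sublinear rate.

We now return to the setting of [16].

**Corollary 1.** *Assume (A2).*

*(a) If $d^TE_{\lambda^*}d<\gamma^{-1}\|d\|^2$ for all nonzero $d\in\ker A$, then (B) holds. Hence, under (KL), SCP converges robustly at $x^*$ if and only if $x^*$ is a local minimizer.*

*(b) The exact algorithm converges linearly, in the sense of Definition 1, if and only if (C1)–(C3) hold. In particular, (A3) implies (C1)–(C3).*

*Along convergent exact sequences near $x^*$, the subproblem multipliers converge, and $\|\lambda^{k+1}-\lambda^\infty\|\le C\|x^k-x^\infty\|$.*

*Proof.* By Robinson's theorem [15, Theorem 2.1 and Corollary 2.2], a strongly regular solution of a generalized equation with $C^1$ data has a locally unique Lipschitz continuation in the parameter. By convexity, $\mathrm P_{\rm cvx}(x)$ therefore has a unique solution $T(x)$ and a unique multiplier for $x$ near $0$, and both are Lipschitz in $x$. This proves the last assertion.

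(a) For small $\delta$, system (3) is the optimality system of

$$W(\delta):=\max\{(\delta_1-c)^Tx:\ x\in\Omega,\ Ax=\delta_2\}.$$

The function $W$ is convex in $\delta_1$ with subgradient $x(\delta)$, and concave in $\delta_2$ with supergradient $\lambda(\delta)$. Both are continuous in $\delta$. Hence $\nabla W=z$, and $\nabla W$ is $\gamma$-Lipschitz near zero.

Let $x,y,u$ be as in (B), and put $d=x-y$. For $\delta=(u+c+A^T\lambda^*,Ay)$ we have $z(\delta)=(y,\lambda^*)$. The point $x$ is feasible for $\delta'=\delta+(d/\gamma,Ad)$, so

$$(\delta_1'-c)^Tx\le W(\delta')\le(\delta_1-c)^Ty+\gamma^{-1}y^Td+\lambda^{*T}Ad+\tfrac\gamma2\big(\gamma^{-2}\|d\|^2+\|Ad\|^2\big).$$

After rearrangement,

$$u^T(y-x)+\tfrac\gamma2\|Ad\|^2\ge\tfrac1{2\gamma}\|d\|^2. \tag{21}$$

By hypothesis, $\frac1{2\gamma}\|d\|^2-\frac12\max\{E(d),0\}$ is positive on $\ker A\setminus\{0\}$. By compactness of the unit sphere, adding a large multiple of $\|Ad\|^2$ makes it at least a positive multiple of $\|d\|^2$ for all $d$. With (21), this gives (B).

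(b) Sufficiency is Theorem 1(b). For necessity, note that (21) uses only (A2). As in the proof of Theorem 2, it yields (19) without the term containing $E$.

If (C2) fails, Theorem 1(c) gives $\varepsilon$-two-cycles $x,y\to0$ with $\varepsilon\to0$. By this version of (19),

$$\|T(x)-y\|+\|T(y)-x\|=o(\|y-x\|).$$

As $T$ is Lipschitz, $\|T^{k+1}(x)-T^k(x)\|/\|T(x)-x\|\to1$ for each fixed $k$. For large $k$ this contradicts (5), so (C2) holds.

Condition (C1) now follows as in Theorem 1(c). So does (C3), with $x^1=T(x)$, because the same version of (19) gives $\|T(x)-x\|^2\le C\Delta(x)$ on $\mathcal F$ near $0$.

Finally, under (A3), the estimate of [16] at $z^k=(x,\lambda^*)$ gives $\|T(x)\|\le\alpha\|x\|$. Then $\|x\|\le\|T(x)-x\|/(1-\alpha)$, and (5) follows. □

## 3 Examples

Each example minimizes $\phi(w,h(w))$ with $\phi$ convex. We write it as (P) by taking $x=(w,t,s)$, $c^Tx=s$, $g(x)=h(w)-t$ and $\Omega=\{x:\phi(w,t)\le s\}$. In all three, $x^*=0$ is a minimizer, and (H1), (H2) and (KL) hold.

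*Example 1 (the threshold and the rate are sharp).* Let $p\ge4$ be even, let $\rho>0$, and put

$$\phi=\tfrac14\|w\|^2+t,\qquad h=-\tfrac14(w_1^2+w_2^2)+\tfrac1{2p}w_2^p+\tfrac\rho4w_3^2 .$$

The objective $\frac1{2p}w_2^p+\frac{1+\rho}4w_3^2$ has a line of minimizers, and (KL) has exponent $1-1/p$. The exact step is

$$w\mapsto(w_1,\ w_2-w_2^{p-1},\ -\rho w_3).$$

With $\delta_1=(\delta_w,\delta_t,\delta_s)$, the solution of (3) is

$$w=\frac{2\delta_w}{1-\delta_s},\qquad t=-\delta_2,\qquad s=t+\tfrac14\|w\|^2,\qquad\lambda=1-\delta_s-\delta_t .$$

Its derivative at $\delta=0$ has norm $2$, so (A2) holds with every $\gamma>2$ and with no $\gamma<2$. The nonzero block of $E_{\lambda^*}$ is $\frac12\operatorname{diag}(-1,-1,\rho)$. Thus (A3) fails for every $\rho$.

For $\rho<1$, Corollary 1(a) applies. For small $w_2^0\ne0$, the iterate $w_2^k$ has exact order $k^{-1/(p-2)}$, so (14) is attained. For $\rho=1$ there are exact two-cycles arbitrarily near $0$. Hence $\gamma^{-1}$ in Corollary 1(a) cannot be replaced by any larger multiple of it.

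If $\rho=1$ and we subtract $w_3^4/8$ from $h$, the last coordinate follows $w_3\mapsto-w_3+w_3^3$. The exact algorithm then converges, but with infinite length when $w_3^0\ne0$. By Theorem 1(a), (C2) fails. So robustness cannot be dropped from the second equivalence of Theorem 1(c).

*Example 2 (linear convergence with a multivalued step).* Let $0<\rho<1$. Put

$$\phi=\tfrac12(w_1+w_2)^2+\tfrac12w_3^2+t\quad(w_1,w_2\ge0),\qquad h=-\tfrac12(w_1^2+w_2^2)+\tfrac\rho2w_3^2,$$

with $\phi=+\infty$ elsewhere. The objective $J(w)=w_1w_2+\frac{1+\rho}2w_3^2$ is minimized on two half-lines that meet at $0$, and $\Lambda=\{1\}$. When $w_1=w_2>0$, the subproblem has a segment of solutions. Therefore both (A2) and (B) fail.

At a feasible point, write $s=J(w)+\zeta$ with $\zeta\ge0$. Solving the subproblem gives

$$\Delta(x)=\zeta+w_1w_2-\tfrac12\min\{w_1,w_2\}^2+\tfrac12(1+\rho)^2w_3^2 .$$

Thus $s/2\le\Delta(x)\le2s$, which gives (C1) and (C3). For two feasible points, with $d=w'-w$,

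$$\Delta(x)+\Delta(x')-E(x'-x)\ge\zeta+\zeta'+d_1^2+d_2^2+\tfrac14(1-\rho)^2d_3^2 .$$

Since $x$ is a locally Lipschitz function of $(w,\zeta)$, (C2) follows. By Theorem 1(b), SCP has robust linear convergence, whichever subproblem solutions are chosen.

*Example 3 (nonunique multipliers allow longer cycles).* Let $w,t\in\mathbf R^2$ and

$$\phi=\tfrac12\|w\|^2+t_1+|t_2|,\qquad h=\big(\|w\|^2,\ \tfrac12w^TMw\big),\qquad M=\begin{pmatrix}2&1\\1&-2\end{pmatrix}.$$

Here $\Lambda=\{1\}\times[-1,1]$ and $M^2=5I$. The exact step in $w$ is $T(w)=-2w+\beta Mw$, where $\beta$ is the projection of $w^TMw/(2\|w\|^2)$ onto $[-1,1]$, and $T(0)=0$. The map $T$ is continuous and homogeneous. It sends $(1,0)$ to $(0,1)$ and $(0,1)$ to $(-1,0)$. So there are exact four-cycles arbitrarily near $0$.

We claim that $T^2$ has no nonzero fixed point. Suppose that $\|w\|=1$, $w'=T(w)$ and $w=T(w')$, with coefficients $\beta$ and $\beta'$. On eigenvectors of $M$, the map $T$ is multiplication by $\sqrt5-2$. Hence $w$ and $Mw$ must be independent. From

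$$w=(4+5\beta\beta')w-2(\beta+\beta')Mw$$

we get $\beta'=-\beta$ and $\beta^2=3/5$. Neither projection is then active, so $w^TMw=2\beta$ and $w'^TMw'=-2\beta\|w'\|^2$. The first identity gives $\|w'\|^2=11/5$ and $w'^TMw'=-6\beta$, which contradicts the second.

Now suppose that there are $\varepsilon$-two-cycles $x,x'\to0$ with $\varepsilon\to0$, and put $d=x'-x$. By (4), (7) and (9), the quantities $g(x)$, $g(x')$, $s'-v(x)$ and $s-v(x')$ are $O(\|d\|^2)$. Since $\nabla h(0)=0$, Lemma 1(iii) shows that $t'-t$ and $s'-s$ are $o(\|d\|)$. Thus $\|w'-w\|/\|d\|\to1$.

After $t$ and $s$ are eliminated, the subproblems are strongly convex in $w$ with modulus $1$. Therefore

$$\|T(w)-w'\|+\|T(w')-w\|=o(\|w'-w\|).$$

Dividing by $\|w\|+\|w'\|$ and passing to a subsequence produces a nonzero fixed point of $T^2$, which is impossible.

So, for small $\varepsilon$, the ball $B(0,\varepsilon)$ contains nonconvergent exact sequences but no $\varepsilon$-two-cycle. The first equivalence of Theorem 1(c) is therefore false if the uniqueness of the multiplier is dropped.

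## References

1. P.-A. Absil and K. Kurdyka (2006). On the stable equilibrium points of gradient systems. *Systems Control Lett.*, 55:573–577.
2. F. S. Aktaş and C. Kroer (2025). Strongly convex maximization via the Frank-Wolfe algorithm with the Kurdyka-Łojasiewicz inequality. arXiv:2505.00221.
3. H. Attouch and J. Bolte (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16.
4. H. Attouch, J. Bolte and B. F. Svaiter (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129.
5. M. Balashov, B. Polyak and A. Tremba (2019). Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580.
6. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572. arXiv:math/0601530.
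7. J. Bolte and E. Pauwels (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41:442–465.
8. J. F. Bonnans (1994). Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186.
9. W. A. Coppel (1955). The solution of equations by iteration. *Proc. Cambridge Philos. Soc.*, 51:41–43.
10. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis (2021). Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.*, 185:357–383.
11. J. Frey, D. Kiessling, K. Baumgärtner and M. Diehl (2026). Anderson acceleration for linearly converging SQP-type methods. arXiv:2604.14803.
12. E. Litman (2026). The origin of edge of stability. arXiv:2604.20446.
13. C. M. Marcus and R. M. Westervelt (1989). Dynamics of iterated-map neural networks. *Phys. Rev. A*, 40:501–504.
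14. F. Messerer, K. Baumgärtner and M. Diehl (2021). Survey of sequential convex programming and generalized Gauss-Newton methods. *ESAIM: Proc. Surveys*, 71:64–88.
15. S. M. Robinson (1980). Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62.
16. Q. Tran Dinh and M. Diehl (2010). Local convergence of sequential convex programming for nonconvex optimization. In *Recent Advances in Optimization and its Applications in Engineering*, Springer, 93–102.
17. Q. Tran Dinh, C. Savorgnan and M. Diehl (2012). Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization. *SIAM J. Optim.*, 22:1258–1284.
18. P. Yu, T. K. Pong and Z. Lu (2020). Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. arXiv:2001.06998.
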